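# A SHORT PROOF OF THE CONVERGENCE OF CONSISTENT PENALTY TRAJECTORIES IN TUBULAR CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Champion's theorem that, for a convex program with tubular data and under his hypotheses on the program and on the penalty function θ, the penalty trajectory converges to the unique θ-center. The proof is a single descent argument and uses no subdifferential calculus. Like the original one, it requires the trajectory to be consistent, that is, asymptotically optimal. We prove consistency under a scaling condition which is implicit in the approximation theorem quoted by Champion, and which holds for the usual methods. An example shows that the printed statement is false if no such condition is imposed.

**Keywords.** Convex programming, penalty methods, tubular functions, θ-center.

**MSC.** 90C25, 49M37, 65K10.

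## 1. Introduction

Consider the convex program

$$(\mathrm{CP}_0)\qquad \operatorname{Inf}\{\Phi_0(x):x\in C\},\qquad C=\{x\in\mathbb R^N:\Phi_i(x)\le0,\ i=1,\dots,M\}.$$

A penalty function $\theta$ and a positive scaling $\alpha$ give rise to the problems

$$(\mathrm{CP}_r)\qquad \operatorname{Inf}\Big\{\Phi_0(x)+\alpha(r)\sum_{i=1}^M\theta\Big(\frac{\Phi_i(x)}r\Big):x\in\mathbb R^N\Big\},\qquad r>0.$$

When $(\mathrm{CP}_0)$ has several solutions, one asks whether the minimizers $x_r$ of $(\mathrm{CP}_r)$ single out one of them as $r\to0$.

For linear programs the limit is the analytic center under the logarithmic barrier [10, 13], and the absolute minimizer under the exponential penalty [7]. Auslender, Cominetti and Haddou [3] treated general penalties in that setting. Monteiro and Zhou [11] dealt with the logarithmic barrier for analytic data, and Alvarez [2] with the exponential penalty for quasianalytic data. Cominetti [6] unified the quasianalytic theory by means of nonlinear averages. Champion [5, Theorem 5.1] then proved convergence to the θ-center for the larger class of tubular functions. Some regularity is needed [4, 5, 8]. For the exponential loss on a set, Abernethy, Schapire and Syed [1] give a different sufficient condition, lexicographic stability.

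The proof in [5] starts from the first-order condition at $x_r$. It uses:

- the sum rule for subdifferentials;
- a subdifferential characterization of tubularity, drawn from [12, Proposition 8.50];
- the stability of tubularity under composition with $\theta$;
- a lemma for shortening segments of solutions;
- the convexity of the nonlinear averages, quoted from [6].

Our proof needs none of these. Suppose that a cluster point $x$ fails to be a θ-center because some solution $y$ does better. Starting from $x_r$, a *long* step in the direction $y-x$ strictly decreases the total penalty of the constraints whose values at $x$ and $y$ differ. By tubularity, a *short* step increases none of the other terms. But a convex function that decreases over a long step also decreases over every shorter one, so $x_r$ is not a minimizer.

Moving $x_r$ parallel to a segment of solutions is not a new idea. It is used in [5] and, to our knowledge, goes back to [2, 3, 6]. The bracketing of constraint values by nearby negative numbers also comes from [5], and our uniqueness argument is a rearrangement of the one given there. The simplification comes from comparing function values at two unrelated step lengths.

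One correction to the statement is necessary. The proof in [5] relies on a quoted approximation theorem [5, Theorem 2.1]. Under the hypotheses printed there, both that theorem and the convergence theorem can fail (§5.3). The approximation theorem holds for a method $(\theta,\alpha)$ only if $\alpha(r)\theta(-c/r)\to0$ for all $c>0$. We prove the convergence theorem with this as the only added hypothesis, and hence for every method for which the quoted theorem is valid. For programs satisfying Slater's condition we also find the exact condition on $\alpha$.

Sections 2 and 3 give the hypotheses and reprove the background facts that we use, so that no result of [5] or [6] is assumed. Section 4 recalls tubularity, and §5 contains the main argument.

## 2. Penalty methods and consistency

Write $S$ for the solution set of $(\mathrm{CP}_0)$ and $v$ for its value. Optimal solutions are always understood to have finite value, and $\theta_\infty(\pm1)=\lim_{\tau\to+\infty}\theta(\pm\tau)/\tau$. The hypotheses $(H_0)$–$(H_4)$, here and in §3, are those of [5].

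**$(H_0)$** The function $\Phi_0:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. The functions $\Phi_1,\dots,\Phi_M$ are finite and convex, hence continuous. The set $S$ is nonempty and compact.

**$(H_1)$** The function $\theta$ is strictly increasing and convex on $\operatorname{dom}\theta=\,]-\infty,\eta[$, where $\eta\in[0,+\infty]$, and tends to $+\infty$ at $\eta$. Moreover,
$$\theta_\infty(-1)=0,\qquad\theta_\infty(1)>0,\qquad\lim_{r\to0}\alpha(r)=0,\qquad\theta_\infty(1)\cdot\liminf_{r\to0}\frac{\alpha(r)}r=+\infty .$$
If $\eta=0$, Slater's condition holds: some $z\in\operatorname{dom}\Phi_0$ has $\Phi_i(z)<0$ for all $i\ge1$.

**$(H_2)$** The map $(\Phi_0,\dots,\Phi_M)$ is not constant on any nontrivial segment.

Set $\psi_r(s)=\alpha(r)\theta(s/r)$, so that $(\mathrm{CP}_r)$ is the minimization of $F_r=\Phi_0+\sum_{i\geq 1}\psi_r\circ\Phi_i$. The scaling condition mentioned in the introduction reads

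$$(\mathrm{Sc})\qquad \lim_{r\to0}\psi_r(s)=0\quad\text{for every }s<0.$$

**Remark.** Under $(H_1)$, condition (Sc) is automatic if $\theta$ is bounded below or if $\alpha(r)=O(r)$. This covers the logarithmic barrier, the inverse barrier and the exponential penalty with $\alpha(r)=r$. It also follows from the convergence of optimal values asserted in [5, Theorem 2.1]: for $\Phi_0(x)=x^2$ and the single constraint $\Phi_1\equiv s<0$, the value of $(\mathrm{CP}_r)$ is $\psi_r(s)$, while $v=0$.

**Definition 2.1.** A *trajectory* is any choice of minimizers $x_r$ of $F_r$ for all small $r>0$. It is *consistent* if, as $r\to0$, it stays bounded, its cluster points lie in $S$, and $\Phi_0(x_r)\to v$.

The next result is the standard approximation argument (compare [3, 6]). It does not involve tubularity.

**Theorem 2.2.** *Under $(H_0)$, $(H_1)$ and (Sc), trajectories exist and all of them are consistent.*

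*Proof.* As $r\to0$, the nondecreasing functions $\psi_r$ tend to $0$ on $]-\infty,0[$ by (Sc). By $(H_1)$ they tend to $+\infty$ on $]0,+\infty[$, and $\psi_r(0)\to0$ if $\eta>0$.

Let $T$ be the set of points of $\operatorname{dom}\Phi_0$ that are feasible (if $\eta>0$) or strictly feasible (if $\eta=0$). Then $F_r(z)\to\Phi_0(z)$ for $z\in T$. Moreover, $T$ contains points arbitrarily close to $S$ with value arbitrarily close to $v$. When $\eta=0$, take them on a segment joining a solution to a Slater point.

Let $r_n\to0$, $z_n\to w$ and $z\in T$. Each term $\psi_{r_n}(\Phi_i(z_n))$ has a nonnegative lower limit, and tends to $+\infty$ if $\Phi_i(w)>0$. As $\Phi_0$ is closed and proper, it follows that
$$F_{r_n}(z_n)\le F_{r_n}(z)\ \text{ for all }n\quad\Longrightarrow\quad w\in C\ \text{ and }\ \Phi_0(w)\le\liminf\Phi_0(z_n)\le\limsup\Phi_0(z_n)\le\Phi_0(z).\tag{1}$$

Take a closed ball $B$ with $S\subset\operatorname{int}B$. By compactness, $\inf_{C\cap\partial B}\Phi_0>v$, so we can choose $z\in T\cap\operatorname{int}B$ with $\Phi_0(z)$ below this infimum. For small $r$, (1) shows that $F_r>F_r(z)$ on $\partial B$. By convexity the same holds outside $B$. The closed function $F_r$ therefore has minimizers, and they all lie in $B$. Applying (1) to convergent sequences of minimizers and to every $z\in T$ gives consistency. **Q.E.D.**

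## 3. Nonlinear averages and θ-centers

For $y\in\,]-\infty,0[^m$ put
$$A_r(y)=r\,\theta^{-1}\Big(\frac1m\sum_{i=1}^m\theta\Big(\frac{y_i}r\Big)\Big)\in[\min_i y_i,\max_i y_i].$$
We omit the dimension $m$ from the notation, and order vectors componentwise.

**$(H_3)$** For all $m\geq1$ and $y\in\,]-\infty,0[^m$, the limit $A(y)=\lim_{r\to0}A_r(y)$ exists.

The following notion is due to Cominetti [6].

**Proposition and Definition 3.1.** *Under $(H_1)$ and $(H_3)$, the function $A$ has a unique continuous extension to $\mathbb R^m_-=\,]-\infty,0]^m$, called the θ-average. It is nondecreasing and quasiconvex.*

*Proof.* Each $A_r$ is nondecreasing and quasiconvex, and $A_r(\lambda y)=\lambda A_{r/\lambda}(y)$ for $\lambda>0$. So $A$ is nondecreasing, quasiconvex and positively homogeneous on $]-\infty,0[^m$. Extend it by
$$A(y)=\sup\{A(z):z\in\,]-\infty,0[^m,\ z\le y\},$$
which preserves monotonicity and homogeneity.

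Let $y^n\to y$ in $\mathbb R^m_-$, let $z$ be as in the supremum, and let $0<\varepsilon<1$. Eventually $(1+\varepsilon)z\le y^n\le(1-\varepsilon)y$, whence $(1+\varepsilon)A(z)\le A(y^n)\le(1-\varepsilon)A(y)$. Thus $A$ is continuous. Quasiconvexity and uniqueness follow by density. **Q.E.D.**

For nonempty $J\subset\{1,\dots,M\}$, write $\Phi_J=(\Phi_i)_{i\in J}$.

**Definition 3.2** ([5])**.** A point $x\in S$ is a *θ-center* if $A(\Phi_J(x))\le A(\Phi_J(y))$ for every such $J$ and every $y\in S$ satisfying $\Phi_i(y)=\Phi_i(x)$ for all $i\notin J$.

Uniqueness requires one more hypothesis.

**$(H_4)$** For all $m\geq1$ and $a,b\in\mathbb R^m_-$ with $\max_i a_i\ne\max_i b_i$, one has $A(\frac{a+b}2)<\max\{A(a),A(b)\}$.

**Proposition 3.3.** *Under $(H_0)$–$(H_4)$ there is at most one θ-center.*

*Proof.* Let $x\ne y$ be θ-centers, and let $K$ be the set of $i\geq1$ for which $\Phi_i$ is not constant on $[x,y]$. Since $\Phi_0$ is constant on $S$, $(H_2)$ gives $K\neq\emptyset$.

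By Definition 3.2 with $J=K$, both $x$ and $y$ minimize the quasiconvex function $A\circ\Phi_K$ on $[x,y]$. It is therefore constant there, say equal to $\gamma$. For $u,w\in[x,y]$ we get
$$\gamma=A\Big(\Phi_K\Big(\frac{u+w}2\Big)\Big)\le A\Big(\frac{\Phi_K(u)+\Phi_K(w)}2\Big),$$
so $(H_4)$ forces $\max_{i\in K}\Phi_i$ to be constant on $[x,y]$. Choose $i\in K$ realizing this maximum at the midpoint. The convex function $\Phi_i$ then attains its maximum over $[x,y]$ at the midpoint, so it is constant on $[x,y]$. This contradicts $i\in K$. **Q.E.D.**

## 4. Tubularity and descent

Champion's notion carries over to functions a property of sets studied by Huotari and Marano [9].

**Definition 4.1** ([5])**.** A closed proper function $\Phi$ is *tubular* if the following holds whenever $d\neq0$, $\tau>0$ and $\Phi$ is finite and constant on $[x,x+\tau d]$. There are a neighbourhood $V$ of $x$ and $\varepsilon>0$ such that $t\mapsto\Phi(z+td)$ is nonincreasing on $[0,\varepsilon]$ for each $z\in V$ with $\Phi(z)\le\Phi(x)+\varepsilon$.

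We shall use this definition only through the following observation.

**Lemma 4.2.** *Let $\Phi$ be convex and tubular, with $\Phi(x+d)=\Phi(x)<+\infty$ and $d\ne0$. Suppose that $\Phi$ is either finite everywhere or constant on $[x,x+d]$. If $x_n\to x$ and $\Phi(x_n)\to\Phi(x)$, then there is $\varepsilon>0$ such that*
$$\Phi(x_n+td)\le\Phi(x_n)\qquad\text{for all }t\in[0,\varepsilon]\text{ and all large }n.$$

*Proof.* If $\Phi$ is constant on $[x,x+d]$, apply the definition. Otherwise $\Phi(x+d/2)<\Phi(x)$ by convexity. Continuity then gives $\Phi(x_n+d/2)<\Phi(x_n)$ for large $n$, and by convexity $\varepsilon=1/2$ works. **Q.E.D.**

## 5. Convergence to the θ-center

### 5.1. The main theorem

**Theorem 5.1.** *Assume $(H_0)$–$(H_4)$, and let $\Phi_0,\dots,\Phi_M$ be tubular. If (Sc) holds, then $(\mathrm{CP}_0)$ has exactly one θ-center, and every trajectory converges to it as $r\to0$. Without (Sc), every consistent trajectory still converges to a θ-center, which is then the only one.*

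By Theorem 2.2 and Proposition 3.3, it suffices to identify the cluster points of a consistent trajectory. The next theorem does this.

**Theorem 5.2.** *Assume $(H_0)$, $(H_1)$ and $(H_3)$, and let $\Phi_0,\dots,\Phi_M$ be tubular. Let $r_n\to0$ and let $x_n$ minimize $F_{r_n}$. If $x_n\to x\in S$ and $\Phi_0(x_n)\to v$, then $x$ is a θ-center.*

*Proof.* Suppose not. Then there are $J$ and $y\in S$ such that $\Phi_i(y)=\Phi_i(x)$ for $i\notin J$, and such that $a=\Phi_J(x)$ and $b=\Phi_J(y)$ satisfy $A(b)<A(a)$. Put
$$d=y-x,\qquad K=\{i\in J:a_i\ne b_i\},\qquad P_n=\sum_{i\in K}\theta\Big(\frac{\Phi_i(\cdot)}{r_n}\Big).$$

*A long step decreases $P_n$.* Fix $s\in\,]0,1[$ so close to $1$ that $c=(1-s)a+sb$ satisfies $A(c)<A(a)$. Note that $c_i<0$ for $i\in K$, and $c_i=a_i$ for $i\in J\setminus K$. Define
$$p_i=a_i-\delta\quad(i\in J),\qquad q_i=c_i+\delta\quad(i\in K),\qquad q_i=p_i\quad(i\in J\setminus K),$$
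with $\delta>0$ so small that $p,q\in\,]-\infty,0[^J$ and $A(q)<A(p)$.

By $(H_3)$, $A_{r_n}(q)<A_{r_n}(p)$ for large $n$. This means that $\sum_{i\in J}\theta(q_i/r_n)<\sum_{i\in J}\theta(p_i/r_n)$, and the terms outside $K$ cancel. For $i\in K$,
$$\Phi_i(x_n+sd)\to\Phi_i(x+sd)\le c_i<q_i,\qquad\Phi_i(x_n)\to a_i>p_i .$$
Hence, for large $n$,
$$P_n(x_n+sd)\le\sum_{i\in K}\theta\Big(\frac{q_i}{r_n}\Big)<\sum_{i\in K}\theta\Big(\frac{p_i}{r_n}\Big)\le P_n(x_n)<+\infty.$$

*A short step decreases $F_{r_n}$.* Since $P_n$ is convex, $P_n(x_n+td)<P_n(x_n)$ for every $t\in\,]0,s]$. Lemma 4.2 applies to $\Phi_0$, which is constant on $[x,y]\subset S$, and to each constraint $\Phi_i$ with $i\notin K$. For $t>0$ small and $n$ large, none of these functions is greater at $x_n+td$ than at $x_n$. As $\theta$ is increasing, we obtain $F_{r_n}(x_n+td)<F_{r_n}(x_n)$, which contradicts the minimality of $x_n$. **Q.E.D.**

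### 5.2. Other scalings

The second assertion of Theorem 5.1 uses from $(H_1)$ only that $\theta$ is convex and strictly increasing on $]-\infty,\eta[$ and that $\alpha>0$. When $\Phi_0$ is finite everywhere, it therefore contains the extension [5, Theorem 5.4]. In that case consistency simply means $\operatorname{dist}(x_r,S)\to0$, which is also necessary for the conclusion.

Under Slater's condition, and so for all interior methods, (Sc) can be weakened to
$$(\mathrm{Sc}')\qquad\lim_{r\to0}\,[\psi_r(s)-\psi_r(-1)]=0\quad\text{for every }s<0 .$$

**Theorem 5.3.** *If Slater's condition holds, Theorems 2.2 and 5.1 remain true with (Sc′) in place of (Sc).*

*Proof.* Replacing $\psi_r$ by $\psi_r-\psi_r(-1)$ does not change the minimizers of $F_r$. The new functions tend to $0$ on $]-\infty,0[$. They tend to $+\infty$ on $]0,+\infty[$, because $\psi_r(-1)\le\alpha(r)\theta(-1)$ for $r\le1$ and $\alpha(r)\to0$. The proof of Theorem 2.2 now applies, with $T$ the set of Slater points. **Q.E.D.**

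### 5.3. Failure of convergence without a scaling condition

For $\varepsilon>0$, consider the program with $N=M=1$ and
$$\Phi_0(x)=-\varepsilon x,\qquad\Phi_1(x)=x.\tag{2}$$
It satisfies $(H_0)$, $(H_2)$ and Slater's condition, and $S=\{0\}$. Both functions are tubular, since neither is constant on a nontrivial segment. This program shows that Theorem 5.3 is sharp.

**Proposition 5.4.** *If $(H_1)$ holds and (Sc′) fails, then for some $\varepsilon>0$ no trajectory of (2) converges to $0$.*

*Proof.* There are $s<s'<0$, $\varepsilon>0$ and $r_n\to0$ with $\psi_{r_n}(s')-\psi_{r_n}(s)>\varepsilon(s'-s)$. For (2) this says that $F_{r_n}(s')>F_{r_n}(s)$. By convexity, every minimizer of $F_{r_n}$ is smaller than $s'$. **Q.E.D.**

**Example.** This situation is compatible with all of $(H_0)$–$(H_4)$. Take $\eta=0$ and
$$\theta(t)=-2\sqrt{-t}-\log(-t),\qquad\alpha(r)=\sqrt r .$$
Then $(H_1)$ holds, with $\theta_\infty(1)=+\infty$, and
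$$\psi_r(s)=-2\sqrt{-s}-\sqrt r\,\log(-s/r)\longrightarrow-2\sqrt{-s}$$
locally uniformly on $]-\infty,0[$. Since $\psi_r(A_r(y))=\frac1m\sum_i\psi_r(y_i)$, hypothesis $(H_3)$ holds with
$$A(y)=-\Big(\frac1m\sum_{i=1}^m\sqrt{-y_i}\Big)^2 .$$
This is a strictly increasing function of the strictly convex function $-\sum_i\sqrt{-y_i}$, so $(H_4)$ holds as well.

For (2) with $\varepsilon=1$, the minimizer of $F_r$ is $x_r=-u^2$, where $u>0$ solves $u^2=u+\sqrt r$. Thus $x_r\to-1$, although $S=\{0\}$. Theorems 2.1 and 5.1 of [5], read literally, therefore need an additional condition on the scaling, such as (Sc).
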